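# Evolution Strategies with Additive Noise: A Two-Point Proof of the Convergence Rate Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the minimization of quadratic functions observed through additive noise. Astete-Morales, Cauwet and Teytaud showed that Evolution Strategies without large mutations cannot have Simple Regret $O(n^{-\alpha})$ with $\alpha>1/2$, where $n$ counts function evaluations. Their proof is a reduction to a lower bound of Shamir on the Cumulative Regret. We give a direct proof that invokes no earlier lower bound: for two nearby optima, a single expectation is bounded from below by $e^u\ge 1+u$ and from above by the Cauchy–Schwarz inequality. In dimension at least 2, the proof also lets the constant in the rate depend on the function, as the original statement requires but the reduction does not provide. In dimension 1, we show that the constant must be uniform.

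## 1 Introduction

An optimization algorithm that samples only near its current estimate of the optimum learns less from each evaluation as this estimate improves. Under additive noise, this limits its convergence rate. The present paper gives a short and self-contained proof of the limit found in [2].

**Black-box noisy optimization.** The algorithm submits a *search point*, receives a noisy value of the objective function there, and repeats. It also maintains a *recommendation*, its current guess for the optimum. The *Simple Regret* is the expected excess of the objective function at the recommendation over its minimum. The *Cumulative Regret* is the sum of the corresponding excesses at the search points.

**Noise models.** Only additive noise is considered here. The reader may think throughout of independent standard Gaussian errors. The proof uses just one property of them, given in Eq. 2.

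### 1.1 Evolution Strategies

An Evolution Strategy (ES) obtains a search point by adding to its recommendation a random mutation, scaled by a *step-size*. The *Simple* ESs of [2] are those whose step-size is, in mean square, at most a constant times the distance from the recommendation to the optimum. Their search points therefore converge as fast as their recommendations.

### 1.2 Known convergence rates and their proofs

**Convergence rates.** On noisy quadratic functions, Shamir [10] reaches Simple Regret $O(1/n)$ by sampling far from the optimum. Theorem 1 of [2] states that a Simple ES cannot reach $O(n^{-\alpha})$ for any $\alpha>1/2$.

**The proof through the Cumulative Regret.** The only earlier proof of this theorem that we know is the one in [2]. It observes that a fast Simple ES would have Cumulative Regret $o(\sqrt n)$, and then quotes the $\Omega(\sqrt n)$ lower bound of [10]. The difficulty lies in the quoted result. Shamir draws the optimum among the $2^d$ vertices of a small cube, relates the errors on the signs of its coordinates to Kullback–Leibler divergences through an Assouad-type lemma, and controls these divergences by the regret itself.

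The proof below has no Cumulative Regret theorem, no random optimum, no decomposition into coordinates, no reduction to hypothesis testing and no Pinsker-type inequality. It also gives more. In [10] the hard function changes with $n$, so the reduction only excludes bounds $Cn^{-\alpha}$ with one constant $C$ for all functions, whereas the definition of a rate in [2, Eq. 7] lets $C$ depend on the function.

**Two-point arguments.** The tools we use are classical.

- Comparing two parameters through the Hellinger affinity is Le Cam's method [6]. The two estimates of the affinity in our proof are of a standard kind; see [5], [11, Chapter 2], and [4] for a similar use of the triangle and Cauchy–Schwarz inequalities.
- Polyak and Tsybakov [8] used two test functions for lower bounds in noisy optimization. Our noise condition is a version of the one in [1], which extends their method.
- The closest earlier argument is the $\sqrt n$ bound of Broder and Rusmevichientong [3] for dynamic pricing, built on an instance whose optimal action is uninformative. Our choice $a=0$ in part (i) of Theorem 1 is the same idea.
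- The need to explore orthogonally to the optimum, which underlies part (ii), appears for linear bandits in [9].
- Vovk [12] shows that points of superefficiency are countable by choosing the sample size from the distance between parameters. Our pigeonhole step is in the same spirit.

Our contribution is to combine these ideas into one short proof of the theorem of [2], and to determine when its constant may depend on the function.

### 1.3 Outline of this paper

Section (2) fixes the notation and the noise model. Section (3.1) defines the algorithms, and Section (3.2) contains the theorem and its complete proof. Section (4), which the proof does not use, shows that two broader readings of the statement in [2] are false. Section (5) concludes.

## 2 Preliminaries

Let $d\ge1$ and $B=\{a\in\mathbb R^d:\|a\|\le \frac12\}$. The family of objective functions is $F=\{f_a:a\in B\}$, where

$$f_a(x)=\tfrac12\|x\|^2-a\cdot x,\qquad x\in\mathbb R^d. \tag{1}$$

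The optimum of $f_a$ is $a$, and $f_a(x)-f_a(a)=\frac12\|x-a\|^2$. We write $\mathbb E_a$ and $\mathbb P_a$ for expectation and probability when the objective function is $f_a$.

For $n\ge1$, $x_n$ is the $n^{th}$ search point and $\tilde x_n$ is the recommendation after $n-1$ evaluations. The $n^{th}$ evaluation returns $y_n=f_a(x_n)+N_n$. Given the earlier evaluations and the internal randomness of the algorithm, $N_n$ is centered and its law depends only on $x_n$.

We call the noise **regular** if its law at $x$ has a positive density $\varphi_x(z)$, measurable in $(x,z)$, and if for some $\kappa>0$,

$$\forall x\in\mathbb R^d,\ \forall t\in\mathbb R,\qquad \int\varphi_x(z)\log\frac{\varphi_x(z)}{\varphi_x(z-t)}\,dz\le\kappa t^2. \tag{2}$$

For a centered Gaussian of variance $s^2$, the logarithm is $(t^2-2zt)/(2s^2)$ and the integral is $t^2/(2s^2)$. Standard Gaussian noise is thus regular with $\kappa=\frac12$. So is the Gaussian noise of standard deviation $\max(1,\|x\|^2)$ used in [10], which has variance 1 in the unit ball.

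The Simple Regret is

$$SR_n(a)=\mathbb E_a f_a(\tilde x_n)-f_a(a)=\tfrac12\,\mathbb E_a\|\tilde x_n-a\|^2. \tag{3}$$

As in [2, Eq. 7], the slope $-\alpha$ is **reached** on $F$ if

$$\forall a\in B,\ \exists C>0,\ \forall n\ge1,\qquad SR_n(a)\le Cn^{-\alpha}. \tag{4}$$

It is **reached uniformly** if one $C$ works for all $a\in B$.

## 3 Theoretical analysis

We first describe the class of algorithms, which is that of [2], and then prove the lower bound.

### 3.1 Formalization of Algorithms

**General optimization framework**

All the internal randomness of an algorithm, mutations included, is collected in a seed $s$ whose law does not depend on the objective function. The points $x_n$ and $\tilde x_n$ are measurable functions of the history $H_n=(s,y_1,\dots,y_{n-1})$. Populations, resamplings and internal states all fit this description.

Under regular noise and objective function $f_a$, the history $H_n$ has the positive density

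$$p_a=\prod_{i<n}\varphi_{x_i}\big(y_i-f_a(x_i)\big) \tag{5}$$

with respect to the product of the law of $s$ and Lebesgue measure on $\mathbb R^{n-1}$.

**Simple Evolution Strategies**

**Definition 1 [Simple Evolution Strategy, after [2]]** *An algorithm is a Simple ES if $x_n=\tilde x_n+\sigma_n\Psi_n$, where $\Psi_n$ is centered, independent of $(\tilde x_n,\sigma_n)$ and such that $\mathbb E\|\Psi_n\|^2=d$, and if*

$$\forall a\in B,\ \exists D_a>0,\ \forall n,\qquad \mathbb E_a\sigma_n^2\le D_a\,\mathbb E_a\|\tilde x_n-a\|^2 .$$

The constant $D_a$ may depend on the function. The definition is used only through the following consequence, obtained by expanding the square whenever $SR_n(a)$ is finite:

$$\mathbb E_a\|x_n-a\|^2=\mathbb E_a\|\tilde x_n-a\|^2+d\,\mathbb E_a\sigma_n^2\le 2(1+dD_a)\,SR_n(a). \tag{6}$$

### 3.2 Lower bound for Simple Evolution Strategies

**Theorem 1** *Consider a Simple ES on $F$ under regular noise, for instance standard Gaussian noise, and let $\alpha>\frac12$.*

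*(i) For every $d\ge1$, the slope $-\alpha$ is not reached uniformly.*

*(ii) For every $d\ge2$, the slope $-\alpha$ is not reached.*

**Remark 1 (Relation to the original statement.)** *Part (i) contains all that the argument in [2] establishes. Part (ii) is the statement of [2] with its quantifiers read literally. For $d=1$ that literal statement is false (Proposition 2). The noise is described in [2] as "some additive noise with variance 1 in the unit ball", and the lower bound quoted there is obtained with Gaussian noise. The phrase cannot mean every such noise (Proposition 1).*

**Remark 2 (Sphere functions.)** *If $f_a$ is replaced by $\frac12\|x-a\|^2$, part (ii) holds for every $d\ge1$. This is checked after the proof. Both lower bounds pass to any larger family of functions.*

**Proof:** Suppose that (i) or (ii) fails. Decreasing $\alpha$ if necessary, assume $\frac12<\alpha<1$. By Eqs. 3, 4 and 6, for each $a\in B$ there is an integer $K_a$ such that $\mathbb E_a\|x_n-a\|^2$ and $\mathbb E_a\|\tilde x_n-a\|^2$ are at most $K_an^{-\alpha}$ for all $n\ge1$.

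*Two nearby optima.* There are a fixed $K$ and pairs $a\ne b$ in $B$, with $\delta=\|a-b\|$ arbitrarily small, such that $|(a-b)\cdot a|\le\delta^2/2$ and, for all $n\ge1$,

$$\mathbb E_a\|x_n-a\|^2,\quad \mathbb E_a\|\tilde x_n-a\|^2,\quad \mathbb E_b\|\tilde x_n-b\|^2\ \le\ Kn^{-\alpha}. \tag{7}$$

In case (i), take $a=0$, any small $b\neq0$, and $K=\max(K_0,2C)$. In case (ii), the sphere $\|a\|=\frac12$ is uncountable, so infinitely many of its points share one value $K_a=K$. This infinite bounded set contains arbitrarily close pairs, and $\|a\|=\|b\|$ gives $(a-b)\cdot a=\delta^2/2$.

For such a pair, put $n=\lceil 1/(\kappa\delta^4)\rceil$ and let $L=p_b/p_a$ be the ratio of the two densities of $H_n$. Thus $\mathbb E_a[LG]=\mathbb E_b[G]$ for every nonnegative function $G$ of $H_n$. We bound $\mathbb E_a\sqrt L$ from both sides.

*Upper bound.* Multiply $\delta\le\|\tilde x_n-a\|+\|\tilde x_n-b\|$ by $\sqrt L$, take expectations, and apply Cauchy–Schwarz to each term. By Eq. 7,

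$$\delta\,\mathbb E_a\sqrt L\ \le\ \sqrt{\mathbb E_a[L]\;\mathbb E_a\|\tilde x_n-a\|^2}+\sqrt{\mathbb E_a\big[L\|\tilde x_n-b\|^2\big]}\ \le\ 2\sqrt{Kn^{-\alpha}}. \tag{8}$$

*Lower bound.* Let $t_i=f_b(x_i)-f_a(x_i)=(a-b)\cdot(x_i-a)+(a-b)\cdot a$. Then

$$|t_i|\le\delta\|x_i-a\|+\tfrac12\delta^2,\qquad\text{so}\qquad \mathbb E_a t_i^2\le 2K\delta^2i^{-\alpha}+\tfrac12\delta^4. \tag{9}$$

Under $\mathbb P_a$ we have $y_i-f_a(x_i)=N_i$ and $y_i-f_b(x_i)=N_i-t_i$. Since $\sqrt L\ge1+\frac12\log L$, it follows that¹

$$
\begin{aligned}
\mathbb E_a\sqrt L&\ge 1-\frac12\sum_{i<n}\mathbb E_a\log\frac{\varphi_{x_i}(N_i)}{\varphi_{x_i}(N_i-t_i)} &&\text{by Eq. 5}\\
&\ge 1-\frac\kappa2\sum_{i<n}\mathbb E_a t_i^2 &&\text{by Eq. 2, conditionally on } H_i\\
&\ge \frac34-\kappa K\delta^2\,\frac{n^{1-\alpha}}{1-\alpha} &&\text{by Eq. 9 and } \kappa(n-1)\delta^4\le1 .
\end{aligned}
$$

As $\delta\to0$, $n$ is of order $\delta^{-4}$, so the two bounds read

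$$\tfrac34-O(\delta^{4\alpha-2})\ \le\ \mathbb E_a\sqrt L\ \le\ O(\delta^{2\alpha-1}).$$

Both exponents are positive, so this is impossible for small $\delta$.² □

For Remark 2, the sphere functions give $t_i=(a-b)\cdot(x_i-a)+\delta^2/2$ for *every* pair $a,b$. Eq. 9 then needs no condition on $(a-b)\cdot a$. The pigeonhole step can be applied to $B$ itself, which is uncountable for all $d\ge1$, and the rest is unchanged.

¹ The expectations of the logarithms are well defined. The negative part of each is at most $\varphi_{x_i}(N_i-t_i)/\varphi_{x_i}(N_i)$, which has mean 1.

² We number evaluations from 1, like the proof in [2]. The pseudo-code there also has an evaluation at a point $x_0$ depending only on the seed, on which Eq. 4 says nothing. To include it, after obtaining Eq. 7 condition the seed on a fixed event $\{\|x_0\|\le R\}$ of probability at least $\frac12$. This at most doubles $K$, and adds one term $t_0^2\le R^2\delta^2$ to the sum.

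## 4 Verification that the hypotheses are needed

This section justifies Remark 1 with two examples. Both algorithms evaluate their own recommendation, so they satisfy Definition 1 with $\sigma_n=0$. Both stay in the unit ball.

### 4.1 Fast convergence: discrete noise

**Proposition 1** *If the noise is uniform on $\{-1,1\}$, hence centered with variance 1, then in every dimension some Simple ES reaches every slope uniformly on $F$.*

**Proof:** For $j=1,\dots,d$, recommend and evaluate $e_j/2$, where $e_j$ is the $j^{th}$ basis vector. The value $f_a(e_j/2)=\frac18-\frac12a_j$ lies in $(-1,1)$, so it equals $y_j-\operatorname{sgn}(y_j)$. This determines $a$, which is recommended from then on. Hence $SR_n(a)\le\frac12$ for $n\le d$, and $SR_n(a)=0$ for $n>d$. □

### 4.2 Fast convergence: dimension one

When $d=1$, an evaluation at the optimum $a$ is informative unless $a=0$. This one exceptional point can be handled by thresholding, as in Hodges' superefficient estimator (see [12]). We combine this with the median-of-means device of [7].

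**Proposition 2** *Let $d=1$. Under any noise of variance 1 on $[-1,1]$, regular or not, some Simple ES reaches the slope $-3/5$ on $F$ in the sense of Eq. 4.*

**Proof:** The algorithm runs in epochs $k=0,1,\dots$, and we write $m=2^k$. During epoch $k$ it recommends one point $u_k$ and evaluates it $3m$ times, starting from $u_0=1$. Each value $y$ gives an unbiased estimate $(u_k^2/2-y)/u_k$ of $a$. Average these estimates in three blocks of size $m$, and let $w_k$ be the median of the three averages, projected onto $[-1,1]$. Set

$$u_{k+1}=\begin{cases}w_k&\text{if }|w_k|>m^{-1/10},\\ m^{-3/10}&\text{otherwise.}\end{cases}$$

Then $m^{-3/10}\le|u_k|\le1$ for all $k$. Given the earlier epochs, the three averages are independent, with mean $a$ and variance $v_k=1/(mu_k^2)\le m^{-2/5}$.

The median is one of the averages, and the projection does not increase the distance to $a$. Moreover, if $|w_k-a|>t$, then at least two averages are farther than $t$ from $a$. With Chebyshev's inequality, these facts give

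$$\mathbb E_a(w_k-a)^2\le3\,\mathbb E_av_k,\qquad \mathbb P_a(|w_k-a|>t)\le3m^{-4/5}t^{-4}. \tag{10}$$

If $a=0$, put $\tau=m^{-1/10}$. By Eq. 10,

$$\mathbb E_0u_{k+1}^2\le m^{-3/5}+\tau^2\,\mathbb P_0(|w_k|>\tau)+\int_\tau^\infty2t\,\mathbb P_0(|w_k|>t)\,dt\le7m^{-3/5}.$$

If $a\ne0$, let the implied constants depend on $a$. The event $A_k=\{|w_k-a|>|a|/2\}$ has probability $O(m^{-4/5})$. For large $k$, outside $A_k$ we have $u_{k+1}=w_k$ and $|u_{k+1}|\ge|a|/2$. Therefore

$$\mathbb E_av_{k+1}\le \frac{2}{ma^2}+m^{-2/5}\,\mathbb P_a(A_k)=O(1/m).$$

Shifting the index gives $\mathbb E_av_k=O(1/m)$, and so

$$\mathbb E_a(u_{k+1}-a)^2\le3\,\mathbb E_av_k+4\,\mathbb P_a(A_k)=O(m^{-4/5}).$$

Every index $n$ in epoch $k+1$ satisfies $n\le12m$. Hence $SR_n(a)=O(n^{-3/5})$ for each $a\in B$. □

## 5 Conclusions

The limit $-1/2$ on the slope of Simple ESs comes from comparing two time scales. An algorithm with slope $-\alpha$ separates two optima at distance $\delta$ after about $\delta^{-2/\alpha}$ evaluations. Near suitably chosen optima, however, the two functions differ only by about $\delta^2$, and detecting this difference takes about $\delta^{-4}$ evaluations. The two bounds on $\mathbb E_a\sqrt L$ make the comparison rigorous. Because the number of evaluations is chosen after the pair of optima, a pigeonhole argument is enough to let the constants depend on the function.

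**Further work**

Like the theorem of [2], ours concerns only the exponent. It does not recover the dependence on $d$ in Shamir's bound on the Cumulative Regret, and it would be interesting to obtain that dependence for a single fixed function. The almost sure version suggested in [2] is not treated here either.
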